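\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Proof of the Diamond Paradox\\ with Hidden Prices and Persuasion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\cite{whit} shows that the Diamond paradox returns to the search model of \cite{asher} when firms choose both prices and match value information, and consumers see neither before visiting. We give a short proof, built on a deviation that raises a firm's price without costing it a customer. With a free first visit, costly later visits, and passive beliefs, every symmetric equilibrium (pure or mixed) in which firms are visited has no active search, zero consumer surplus, and monopoly profits. The proof needs neither reservation values nor a separate treatment of mixed strategies. The original theorem also asserts that every visit ends in a sale. We prove this when match values have no atom at zero, and show that it is false otherwise.
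\end{abstract}

\noindent\textbf{\textit{Keywords:}} Diamond Paradox, Consumer Search, Information Design\\
\textbf{\textit{JEL Classifications:}} C72; D82; D83

\section{Introduction}

The argument behind the paradox of \cite{diamond} fits in a sentence. If shopping around is costly and the best deal in the market leaves consumers some surplus, then the firm that offers it can charge a little more and keep every customer. \cite{asher} blocks this argument by making match values random. Some of a firm's visitors are then close to indifferent, and a higher price drives them away.

\cite{whit} shows that the paradox comes back once each firm also decides what its visitors learn about their match values. In his model, prices and signals are hidden until a visit, only the first visit is free, and beliefs are passive. His main result is that in any symmetric equilibrium in which firms are visited, consumers stop at the first firm and that firm takes the entire surplus.

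In this paper, we show that Diamond's own argument proves this result, once the price increase is paired with a suitable signal. A visitor with a very high expected match value would still buy if that value were somewhat lower. So let the firm cap expected match values at a level that guarantees a sale, and then add to \textit{every} visitor's value the average amount removed. The resulting distribution is a mean-preserving contraction of the old one, and is therefore feasible. The marginal visitors now value the product more, and the firm can raise its price without losing them. Hence the best deal in the market cannot leave any surplus, and the rest of the theorem is accounting.

One clause of the original statement needs a qualification. It says that a visited firm sells with certainty. What holds for every prior is that the firm sells to each visitor whose match value is positive (Theorem \ref{main}). This gives a certain sale if the prior has no atom at zero. If it has one, the clause is false (Example \ref{atom}).

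The closest work is, of course, \cite{whit}. His proof first excludes active search by pooling values on the two sides of the consumer's stopping threshold, at a fixed price. Mixed strategies require two further cases, one of which calls for a different deviation. A second lemma then excludes consumer surplus, according to the sign of the reservation value of \cite{wei}. Pooling at a fixed price also drives the later accounts of the ``informational Diamond paradox'' of \cite{aw23}: see \citet[Lemma 3.2]{aw24}, with binary values and posted prices, and \citet[Lemma 2]{bk} and \citet[Proposition 2]{hh}, without prices. A pooling deviation profits by \textit{increasing demand}, so one must check that there is demand left to win and argue separately when there is not. Ours profits by increasing the price. It works in both situations, and it disposes of search and surplus at once.

The ingredients have their own history. Capped values are familiar in search theory from \cite{kww}, \cite{arm}, and \cite{cdk}, who use them to describe a consumer's eventual choice. Replacing the excess over a cap by its mean is stop-loss insurance at a fair premium, and Lemma \ref{cap} is an instance of the single-crossing criterion of \cite{kn} and \cite{ohlin}. \citet[Lemma 4.4]{aw24} vary price and signal together in a different game, in which both are advertised. Finally, the uninformative offer that pins down profit at the end of our proof is taken from \cite{whit}. Our contribution is to use the insurance transformation as a firm's deviation.

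\section{Model}

The setting is that of \cite{whit}. There are $n$ firms with zero marginal cost and a unit mass of risk-neutral consumers, each with unit demand and an outside option of $0$. Match values are i.i.d.\ with cdf $G$ on $[0,1]$ and mean $\mu$. Each firm chooses a price $p \geq 0$ and a signal about a visitor's match value for its product. Write $X$ for the visitor's posterior expected match value and $Y = X - p$ for her \textit{net value}. As in the original paper, we use the standard description of signals by their distributions of posterior means (see, e.g., \citealp{gk}).

\begin{remark}\label{mpc}
A distribution $F$ is the distribution of $X$ under some signal if and only if it belongs to the set $\mathcal{M}(G)$ of mean-preserving contractions of $G$. That is, $F$ has mean $\mu$ and
\[\int (s-x)^+\,dF(x) \leq \int (s-x)^+\,dG(x) \quad \text{for every } s \in \mathbb{R} \text{ .}\]
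\end{remark}

An \textit{offer} is thus a pair $(p,F)$ with $F \in \mathcal{M}(G)$. Firms choose offers simultaneously and may randomize, independently of each other. Consumers search sequentially with free recall. The first visit is free and each later one costs $c > 0$. A consumer sees a firm's offer, along with her draw of $X$, only when she visits it.

An equilibrium is a weak perfect Bayesian equilibrium with passive beliefs: whatever she has seen, a consumer expects unvisited firms to follow their equilibrium strategies. It is symmetric if all firms use the same, possibly mixed, strategy. We do not restrict how consumers break ties. Since offers are hidden, a firm's offer affects neither who visits it nor what those visitors have already seen. A firm that is visited with positive probability therefore maximizes its profit per visit.

Fix a symmetric equilibrium. Let $\bar{y} \leq 1$ be the top of the support of $Y$, taking into account any randomization over offers. This is the best deal in the market. Define
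\[r = \max\left\{\bar{y} - c,\, 0\right\} \text{ .}\]
We need two elementary facts, one about consumers and one about signals.

\begin{lemma}\label{buy}
Let one firm make any offer while the others follow the equilibrium strategy.
\begin{enumerate}
\item A visitor whose net value at this firm exceeds $r$ buys from it.
\item A change of offer that strictly raises a visitor's net value does not lower the probability that she eventually buys from this firm.
\end{enumerate}
\end{lemma}
\begin{proof}
A consumer stops and buys at the first net value $y > r$ that she meets: it beats her outside option and her earlier draws, and searching on yields at most $\max\{y,\bar{y}\} - c < y$. This gives the first claim.

For the second, fix what she saw before arriving. If her net value is $y$, a plan for the rest of her search pays $\alpha y + \beta$, where $\alpha$ is the probability that she ends up buying from this firm. By passive beliefs, $\alpha$ and $\beta$ depend on the plan but not on $y$ or the offer. If $(\alpha,\beta)$ is optimal at $y$ and $(\alpha',\beta')$ is optimal at $y' > y$, adding the two optimality conditions gives $(\alpha' - \alpha)(y' - y) \geq 0$.
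\end{proof}

\begin{lemma}\label{cap}
Let $X \sim F \in \mathcal{M}(G)$, $a \geq 0$, and $\delta = \E(X-a)^+$. Then the distribution of $\hat{X} = \min\{X,a\} + \delta$ belongs to $\mathcal{M}(G)$.
\end{lemma}
\begin{proof}
The mean of $\hat{X}$ is $\mu$, so it suffices to show that $\E(s-\hat{X})^+ \leq \E(s-X)^+$ for every $s$. If $s \leq a + \delta$, the inequality holds pointwise, since either $\hat{X} = X + \delta \geq X$ or $\hat{X} = a + \delta \geq s$. If $s > a + \delta$, then $\E(s-\hat{X})^+ = s - \mu \leq \E(s-X)^+$.
\end{proof}

We can now prove the main result.

\begin{theorem}[{\citealp[Theorem 2.5]{whit}}, with the sale clause corrected]\label{main}
In every symmetric equilibrium, pure or mixed, in which firms are visited, no consumer visits a second firm and consumer surplus is $0$. Each visited firm earns the monopoly profit $\mu$ per visit, and sells to almost every visitor whose match value is positive. In particular, if $G(0) = 0$, a visit ends in a sale with probability one.
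\end{theorem}
\begin{proof}
Take a visited firm and an offer $(p,F)$ that is optimal for it. Let $D$ be the probability that a visitor buys, and suppose that $\delta = \E(Y-r)^+$ is positive. By Lemma \ref{buy}, $D \geq \mathbb{P}(Y > r) > 0$. By Lemma \ref{cap}, the firm can instead offer
\[\hat{X} = \min\{X,\, p+r\} + \delta \quad \text{at the price} \quad p + \delta/2 \text{ ,}\]
which turns the net value $Y$ into
\[\hat{Y} = \min\{Y, r\} + \delta/2 \text{ .}\]
For every draw, $\hat{Y} > Y$ or $\hat{Y} > r$, so by Lemma \ref{buy} demand does not fall. Profit per visit is then at least $(p + \delta/2)D > pD$, a contradiction. Thus $Y \leq r$ almost surely under every optimal offer. Because the firm's strategy puts probability one on optimal offers,
\[\bar{y} \leq \max\left\{\bar{y} - c,\, 0\right\} \text{ ,} \quad \text{and so} \quad \bar{y} \leq 0 \text{ .}\]

No firm offers a positive net value, so no consumer pays for a second visit and consumer surplus is $0$. Moreover, $r = 0$. By Lemma \ref{buy}, an uninformative signal at any price below $\mu$ sells to every visitor, so a visitor's expected payment in equilibrium is at least $\mu = \E X$. But her payment never exceeds $X$, since she can take her outside option. Her payment therefore equals $X$ almost surely. Hence profit per visit is $\mu$, and a visitor who does not buy has $X = 0$, in which case her match value is almost surely $0$.
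\end{proof}

The deviating firm keeps only half of $\delta$ so that ties play no role. Any fraction strictly between $0$ and $1$ would do. The threshold $r$ is also just a convenience: the deviation works with any net value above which a sale is certain. If the firm caps at the consumer's reservation value, the link to \cite{diamond} becomes exact.

\begin{example}\label{unif}
Consider the market in \citet[Example 2.3]{whit}, with infinitely many firms, uniform match values, and $c = 1/32$. Suppose that firms disclose fully and charge $1/4$. A consumer then buys at the first firm at which $X \geq 3/4$, and profit per visit is $1/16$. Capping at $a = 3/4$ gives
\[\delta = \E\left(X - 3/4\right)^+ = 1/32 = c \text{ .}\]
The new distribution has density $1$ on $[1/32, 25/32)$ and an atom of size $1/4$ at $25/32$. Those who bought before now sit at the atom, and they still buy at any price below $1/4 + c$. Just as in Diamond's model, the firm can raise its price by any amount smaller than the search cost.
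\end{example}

The next example shows that equilibria of the kind described in Theorem \ref{main} exist, and that the condition $G(0) = 0$ cannot be dropped.

\begin{example}\label{atom}
Let $\mu > 0$.\footnote{If $\mu = 0$, there is an equilibrium with a positive price and no sales at all.} Suppose that each firm reveals only whether the match value is positive and charges $p = \mu/(1-G(0))$. Then $X$ is either $0$ or $p$, so no net value is positive. It is optimal for a consumer to visit one firm at random, buy if and only if her net value there is nonnegative, and never search again. Each firm earns $\mu$ per visit, and no offer earns more because a visitor never pays more than $X$. This is a symmetric equilibrium, and a visit ends in a sale with probability $1 - G(0)$. For instance, if match values are $0$ or $1$ with equal probability, firms disclose fully, charge $1$, and sell to half of their visitors.
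\end{example}

\section{Discussion}

In \cite{asher}, prices are held down by the visitors who are nearly indifferent, while those with the best matches keep a rent. Control over information lets a firm move expected value from the second group to the first, and then collect it through the price. Once that is possible, product differentiation no longer stands in the way of Diamond's argument.

The proof uses little else. Symmetry serves only to ensure that the best deal in the market is offered by a firm that has visitors. The theorem therefore also holds for any asymmetric equilibrium in which each of the $n$ firms is visited with positive probability: let $\bar{y}$ be the largest of the firms' best deals, and apply the deviation to each firm. Likewise, consumers may have different search costs, independent of match values, provided all are at least some $c > 0$, because Lemma \ref{buy} then holds for each consumer. \citet[Proposition 3]{hh} make the corresponding observation in a model without prices.

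It does matter that the price is hidden. An advertised price increase could cost a firm visits, so our deviation does not apply to the advertised-price model, and we make no claim about the second result of \citet[Theorem 2.11]{whit}. For that setting, see also \cite{aw24}.

\end{document}
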